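\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Reduced-order LQG Orbit Geometry:\\
Local Minima of Bounded Cost Are Exponentially Near-optimal}
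\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic Gaussian (LQG) cost on dynamic controllers whose order $q$ may be far below the order $n$ of the plant. Spurious local minima are known to be absent for $q=n$ and possible for $q<n$. We prove that every local minimum of bounded cost is within $C\mu^2e^{-cq/\mu}$ of the optimum over controllers of all orders, where $\mu$ is the smaller of the numbers of inputs and outputs. The constants $C$ and $1/c$ are polynomial in the conditioning of the plant and in the assumed bound on the excess cost, and they do not depend on $n$. For $\mu=1$ the estimate holds at every minimal stationary controller of bounded cost. For general $\mu$, such a controller can be far from optimal only if its Morse index is large. We then show that every connected component of a strict sublevel set contains a local minimum, although the cost is not coercive. Lastly, examples show that the exponent $q/\mu$ is sharp up to a constant factor, and that stationarity alone does not suffice when $\mu=2$.
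\end{abstract}

\section{Introduction}

Policy optimization (PO) designs a feedback law by local search over its parameters \cite{hu}. One of its attractions is that the designer chooses the size of the controller. The Riccati solution of the linear-quadratic Gaussian (LQG) problem has as many states as the plant. PO can instead be run at any order $q$ that admits a stabilizing controller, even when the plant order $n$ is very large or unknown.

The theory of the LQG landscape, however, is largely a theory of the case $q=n$. Tang, Zheng and Li showed that minimal full-order stationary controllers are optimal \cite{tang}, whereas non-minimal ones can be degenerate saddles \cite{escape}. Kraisler and Mesbahi removed the coordinate symmetry by passing to the quotient manifold of minimal controllers. They equipped it with the Krishnaprasad-Martin (KM) metric and proved local linear convergence of Riemannian gradient descent near a nondegenerate optimum \cite{km}. Recently, Zheng and Tang proved that every full-order local minimum is global, as is every non-minimal local minimum of any order \cite{zt}. They also exhibited a minimal spurious local minimum with $q<n$. The stationary points for $q<n$ have been described since 1984 by the optimal projection equations of Hyland and Bernstein \cite{hb}, but these equations can have several solutions. To our knowledge, no a priori bound on the suboptimality of all local minima that decays with $q$ is known. Geometrically decaying errors have been obtained for history-based policies, but within a plant-dependent class and with histories long enough to span the plant state \cite{fallah}.

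In this paper, we show that the order needed for a benign landscape is governed by the desired accuracy and the conditioning of the plant, and not by $n$. Let $\mu$ be the smaller of the numbers of inputs and outputs, and let $J^*$ be the optimal cost over all orders. Let $\kappa$ bound the norms of the plant data and Riccati solutions, as well as the transients of the optimal regulator and filter. We prove that every local minimum $\K$ of the order-$q$ cost $J_q$ with $J_q(\K)-J^*\le\kappa$ satisfies
\begin{equation*}
J_q(\K)-J^*\le\mu^2\kappa^a\exp\Big(-\frac{q}{\mu\kappa^a}\Big),
\end{equation*}
where $a$ is an absolute constant (Theorem \ref{thm:main}). Thus, for fixed $\kappa$ and $\mu$, an order $O(\log(1/\epsilon))$ makes \emph{all} these local minima $\epsilon$-optimal, however large the plant. The theorem also bounds the suboptimality of stationary points on the quotient manifold in terms of their Morse index. Theorem \ref{thm:valley} shows that no component of a sublevel set avoids this conclusion by failing to contain a minimum.

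Our approach draws on the theory of $H_2$ rational approximation. There, stationary points satisfy interpolation conditions \cite{ml}, which have been used to study the convergence of scalar approximants \cite{bsy}, and matrix approximants are parameterized by lossless systems \cite{fo,bo}. Our argument for $\mu=1$ is a feedback version of the scalar zero count. That count fails for multivariable plants. The main new ingredient is a family of second variations, obtained by deforming a lossless system contained in each stationary controller, along which the change in closed-loop cost can be computed exactly.

\section{Preliminaries and Notation}\label{sec:prelim}

Consider the plant and the controller
\begin{align}
\dot x&=Ax+Bu+w,& y&=Cx+v,\label{plant}\\
\dot\xi&=A_\K\xi+B_\K y,& u&=C_\K\xi,\nonumber
\end{align}
where $x\in\bbR^n$, $u\in\bbR^m$, $y\in\bbR^p$, $\xi\in\bbR^q$, and set $\mu:=\min(m,p)$. The noises $w$ and $v$ are independent, white and Gaussian, with intensities $W\succeq0$ and $I$. The cost $J_q(\K)$ is the stationary mean of $x^\T Qx+|u|^2$, where $Q\succeq0$. Other positive definite input weights and measurement intensities reduce to this case by rescaling $u$ and $y$. Throughout, $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

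Let $\widetilde\calC_q$ be the set of controllers $\K=(A_\K,B_\K,C_\K)$ for which
\begin{equation*}
A_\cl:=\mat{A&BC_\K\\B_\K C&A_\K}
\end{equation*}
is Hurwitz. Write $\bbL(M,N)$ for the solution $X$ of $MX+XM^\T+N=0$. With $W_\cl:=\diag(W,B_\K B_\K^\T)$ and $Q_\cl:=\diag(Q,C_\K^\T C_\K)$, the Gramians $X:=\bbL(A_\cl,W_\cl)$ and $Y:=\bbL(A_\cl^\T,Q_\cl)$ give
\begin{equation*}
J_q(\K)=\tr(Q_\cl X)=\tr(W_\cl Y).
\end{equation*}
Both Gramians are positive definite when $\K$ is minimal \cite{tang}. Replacing $(A,B,C,Q,W)$ by $(A^\T,C^\T,B^\T,W,Q)$ and $\K$ by $(A_\K^\T,C_\K^\T,B_\K^\T)$ preserves the cost and exchanges $X$ and $Y$. We refer to this as \emph{duality}.

We write $\sym M:=M+M^\T$ and
\begin{equation*}
\Ric(\Sigma):=\sym(A\Sigma)+W-\Sigma C^\T C\Sigma .
\end{equation*}
Let $\bar\Sigma$ and $\bar P$ be the stabilizing solutions of $\Ric(\bar\Sigma)=0$ and of its dual. Set $\bar L:=\bar\Sigma C^\T$, $\bar F:=-B^\T\bar P$, $\bar A_L:=A-\bar LC$ and $\bar A_F:=A+B\bar F$. If $\hat x$ is the Kalman estimate of $x$, the separation principle \cite[Ch.~14]{zdg} states that $J^*=\tr(\bar PW)+\tr(\bar F\bar\Sigma\bar F^\T)$ and
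\begin{equation}\label{sep}
\Delta(\K):=J_q(\K)-J^*=\mathbb E\,|u-\bar F\hat x|^2 .
\end{equation}

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\Fr$. For a matrix function, $\|h\|_2^2:=\frac1{2\pi}\int\|h(i\omega)\|_\Fr^2\,d\omega$.

\subsection{Orbits, index and conditioning}

The minimal controllers in $\widetilde\calC_q$, modulo changes of the coordinate $\xi$, form a manifold $\calC_q^{\min}$ of dimension $q(m+p)$. The construction of this manifold and of the KM metric in \cite{km}, with positive weights, applies to every $q$. The \emph{index} of a stationary orbit is the number of negative eigenvalues of its Riemannian Hessian. It equals the number of negative eigenvalues of the Euclidean Hessian $\Hess J_q$ at any representative \cite{km}, so we may compute in convenient coordinates.

\begin{assumption}\label{ass}
The number $\kappa\ge2$ bounds $\|A\|$, $\|B\|$, $\|C\|$, $\|\bar P\|$ and $\|\bar\Sigma\|$. Moreover, $\|e^{t\bar A_F}\|$ and $\|e^{t\bar A_L}\|$ are at most $\kappa e^{-t/\kappa}$ for all $t\ge0$.
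\end{assumption}

Every plant (\ref{plant}), stable or not, satisfies A\ref{ass} for some $\kappa$. The assumption is invariant under duality and does not limit $n$; see \S\ref{sec:ex}. We write $\alpha\lesssim\beta$, or $\beta\gtrsim\alpha$, if $\alpha\le\kappa^c\beta$ for an absolute constant $c$. In particular, $c$ never depends on $n,m,p,q$ or $\K$.

\section{Stationary Orbits of Fixed-order LQG}\label{sec:stat}

In this section, we attach to each stationary orbit a transfer function $G$ that controls its suboptimality. We show that $G$ is analytic in a region that does not depend on the poles of the controller.

\subsection{Optimal projection equations}

For any controller $\K$, symmetric $\Sigma$, and $T\in\bbR^{n\times q}$, define
\begin{gather*}
X(\Sigma,T):=\mat{\Sigma+TT^\T&T\\T^\T&I},\qquad L:=\Sigma C^\T,\\
\ell:=L-TB_\K,\qquad A_c:=A_\K+B_\K CT .
\end{gather*}
By direct multiplication, $\Psi:=\sym(A_\cl X(\Sigma,T))+W_\cl$ satisfies
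\begin{subequations}\label{psi}
\begin{align}
&\Psi_{11}=\sym\big(A(\Sigma+TT^\T)+BC_\K T^\T\big)+W,\label{p11}\\
&\Psi_{12}=AT+BC_\K+TA_c^\T+LB_\K^\T,\label{p12}\\
&\Psi_{22}=A_c+A_c^\T+B_\K B_\K^\T,\label{p22}\\
&\mat{I&-T}\Psi\mat{I&-T}^\T=\Ric(\Sigma)+\ell\ell^\T.\label{pric}
\end{align}
\end{subequations}
Hence $\Psi=0$ if and only if (\ref{p12})--(\ref{pric}) vanish.

For the rest of \S\ref{sec:stat} and in \S\ref{sec:var}, $\K$ is minimal and stationary, A\ref{ass} holds, and $\Delta:=\Delta(\K)\le\kappa$. Choose coordinates with $X_{22}=I$, and define $\Sigma$ and $T$ by $X=X(\Sigma,T)$. Also set
\begin{gather*}
U:=-Y_{22}^{-1}Y_{21},\quad \Pi:=U^\T Y_{22}U,\quad P:=Y_{11}-\Pi,\\
F:=-B^\T P,\qquad f:=F-C_\K U,\\
A_F:=A+BF,\qquad A_L:=A-LC .
\end{gather*}
The next lemma is a form of the equations in \cite{hb}.

\begin{lemma}\label{lem:hb}
We have $C_\K=FT$, $fT=0$, $\Pi\ell=0$, and
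\begin{subequations}
\begin{align}
&\Ric(\Sigma)+\ell\ell^\T=0,\label{rs}\\
&\sym(PA)+Q+f^\T f-F^\T F=0,\label{rp}\\
&\sym(\Pi A_L)+F^\T F-f^\T f=0,\label{rpi}\\
&J_q(\K)=\tr(PW)+\tr\big(\Sigma(F^\T F-f^\T f)\big).\label{cost}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The partial gradients of $J_q/2$ are $(YX)_{22}$, $Y_{22}B_\K+(YX)_{21}C^\T$ and $C_\K X_{22}+B^\T(YX)_{12}$ \cite{tang}. Their vanishing gives, in turn, $UT=I$, $B_\K=UL$ and $C_\K=FT$. Thus $fT=0$ and $U\ell=0$.

Equation (\ref{rs}) follows from (\ref{pric}), and (\ref{rp}) is its dual. The $(1,1)$ block of the equation for $Y$ reads $\sym((P+\Pi)A-\Pi LC)+Q=0$. Subtracting (\ref{rp}) gives (\ref{rpi}). Lastly, $\tr(P\Psi_{11})=0$, $C_\K=FT$ and (\ref{rp}) imply
\begin{multline}\label{square}
\tr\big(Q_\cl X(\Sigma,T)\big)=\tr(PW)\\
+\tr\big(\Sigma(F^\T F-f^\T f)\big)-\|fT\|_\Fr^2,
\end{multline}
which is (\ref{cost}) because $fT=0$.
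\end{proof}

Let $R_F$, $R_L$ and $R_c$ be the resolvents $(sI-M)^{-1}$ of $M=A_F$, $A_L$ and $A_c$. The pair $(A_c,B_\K)$ is controllable and (\ref{p22}) vanishes. Hence $A_c$ is Hurwitz, the rows of $\Phi:=R_cB_\K$ are orthonormal in $H_2$, and
\begin{equation*}
\Theta:=I-B_\K^\T\Phi
\end{equation*}
is \emph{lossless}: it is unitary on the imaginary axis and contractive in the right half-plane. Equations (\ref{p12}) and (\ref{p22}) give $A_FT-TA_c+\ell B_\K^\T=0$, and therefore
\begin{equation}\label{TPhi}
T\Phi=R_F(L-\ell\Theta).
\end{equation}
We define the \emph{residual} of the orbit as
\begin{equation*}
G:=fR_F\ell .
\end{equation*}
Since $fT=0$, (\ref{TPhi}) yields
\begin{equation}\label{GTheta}
fR_FL=G\Theta .
\end{equation}

\subsection{Uniform estimates}

We use the variable $z=(1-s)/(1+s)$, which maps the right half-plane onto the unit disk.

\begin{lemma}\label{lem:bounds}
The matrices $\Sigma,P,\Pi,L,F,\ell,f$ have norm $\lesssim1$. There is $r\in[1/2,1)$ with $1-r\gtrsim1$ such that $(1+s)R_F$ and $(1+s)R_L$ are analytic in $z$, with norm $\lesssim1$, on $|z|\le1/r$. On the imaginary axis, $\Gamma:=CR_L\ell$ and $\Gamma':=fR_FB$ satisfy
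\begin{equation}\label{echo}
1-\|\Gamma\|\gtrsim1,\qquad 1-\|\Gamma'\|\gtrsim1 .
\end{equation}
\end{lemma}
\begin{proof}
The Kalman estimate obeys $\dot{\hat x}=\bar A_F\hat x+B(u-\bar F\hat x)+\bar L\nu$, where $\nu$ is white with intensity $I$. By (\ref{sep}), A\ref{ass} and Minkowski's inequality, $\|\mathbb E\,\hat x\hat x^\T\|\lesssim1$. Hence $\|X_{11}\|\lesssim1$, and dually $\|Y_{11}\|\lesssim1$. This bounds $\Sigma,P,\Pi,L,F$. Then (\ref{rs}) and (\ref{rp}) bound $\ell$ and $f$.

The matrix $\Sigma$ is the covariance of $x-T\xi$, so optimality of the Kalman filter gives $D:=\Sigma-\bar\Sigma\succeq0$. Subtracting $\Ric(\bar\Sigma)=0$ from (\ref{rs}) gives the two equivalent equations
\begin{align}
&A_LD+D\bar A_L^\T+\ell\ell^\T=0,\label{D1}\\
&\sym(A_LD)+DC^\T CD+\ell\ell^\T=0.\label{D2}
\end{align}
Let $\dot\chi=A_L^\T\chi$. By (\ref{D2}), $\int_0^\infty|CD\chi|^2dt\le\|D\|\,|\chi(0)|^2$. Since $\dot\chi=\bar A_L^\T\chi-C^\T CD\chi$, Young's inequality gives $\int_0^\infty|\chi|^2dt\lesssim|\chi(0)|^2$. Thus $A_L$ is Hurwitz and $\|\bbL(A_L,I)\|\lesssim1$. As $\bbL(A_L,I)\succeq I/(2\|A_L\|)$, we obtain $\|e^{tA_L}\|\lesssim e^{-\alpha t}$ with $\alpha\gtrsim1$.

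It follows that $(1+|s|)\|R_L\|\lesssim1$ outside the set where $\operatorname{Re}s\le-\alpha/2$ and $|s|\le2\|A_L\|+1$. On that set, $|z|^2-1=4|\operatorname{Re}s|/|1+s|^2\gtrsim1$. This provides $r$.

Lastly, let $S:=I-CR_LDC^\T$. By (\ref{D2}), $SS^*+\Gamma\Gamma^*=I$ on the imaginary axis. There, $S^{-1}=I+C(sI-\bar A_L)^{-1}DC^\T$ has norm $\lesssim1$, which proves the bound on $\Gamma$. The statements on $R_F$ and $\Gamma'$ are dual.
\end{proof}

\begin{lemma}\label{lem:gap}
On the imaginary axis,
\begin{equation}\label{compare}
\|FR_L\ell\|_\Fr=\|fR_L\ell\|_\Fr\lesssim\|G\|_\Fr .
\end{equation}
Moreover, $\Delta\lesssim p\,\sup_\omega\|G(i\omega)\|^{1/2}$.
\end{lemma}
\begin{proof}
By (\ref{rpi}), $R_L^*(F^\T F-f^\T f)R_L=\Pi R_L+R_L^*\Pi$. Since $\Pi\ell=0$, this gives the equality in (\ref{compare}). The identity $R_F-R_L=R_F(BF+LC)R_L$ and (\ref{GTheta}) give
\begin{equation*}
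G(I-\Theta\Gamma)=fR_L\ell+\Gamma'FR_L\ell .
\end{equation*}
The inequality in (\ref{compare}) now follows from (\ref{echo}).

Set $D':=P-\bar P$. By (\ref{rp}), $F^\T F-f^\T f=\bar F^\T\bar F+\sym(D'A)$. Using also $\sym(A\bar\Sigma)+W=\bar L\bar L^\T$, we deduce from (\ref{cost}) that
\begin{equation}\label{gapid}
\Delta=\tr(\bar L^\T D'\bar L)+\tr(FDF^\T)-\tr(fDf^\T).
\end{equation}
By (\ref{D1}) and its dual,
\begin{align*}
D&=\textstyle\int_0^\infty e^{tA_L}\ell\ell^\T e^{t\bar A_L^\T}dt,\\
D'&=\textstyle\int_0^\infty e^{t\bar A_F^\T}f^\T fe^{tA_F}dt .
\end{align*}
Since $\ell$ and $\bar L$ have $p$ columns, the Cauchy-Schwarz inequality and (\ref{compare}) yield
\begin{gather*}
\|FD\|_\Fr+\|fD\|_\Fr\lesssim\|G\|_2,\\
\tr(FDF^\T)\lesssim\sqrt p\,\|G\|_2,\\
\tr(\bar L^\T D'\bar L)\lesssim\sqrt p\,\|fR_F\bar L\|_2 .
\end{gather*}
Here $fR_F\bar L=G\Theta-fR_FDC^\T$. Substituting $A_L=A_F-BF-LC$ in (\ref{D1}) and multiplying by $fR_F$ gives
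\begin{equation*}
fR_FD(sI+\bar A_L^\T)=fD+\Gamma'FD+G\Theta CD-G\ell^\T .
\end{equation*}
As $\|(i\omega I+\bar A_L^\T)^{-1}\|\lesssim(1+|\omega|)^{-1}$, we get $\|fR_FD\|_2\lesssim\|G\|_2$. Hence (\ref{gapid}) implies $\Delta\lesssim\sqrt p\,\|G\|_2$.

Finally, $\|G(i\omega)\|\lesssim\min(\delta,|\omega|^{-1})$, where $\delta:=\sup_\omega\|G(i\omega)\|$. Integrating gives $\|G\|_2^2\lesssim p\,\delta$.
\end{proof}

\section{Lossless Variations of Output-feedback Controllers}\label{sec:var}

We now extract information on $G$ from the Hessian. To do so, we deform $\Theta$ among lossless systems and keep $\Sigma$ and $P$ fixed. Given $\beta\in\bbR^{q\times p}$, let
\begin{equation*}
B_t:=B_\K+t\beta,\qquad A_t:=A_c-t\beta B_\K^\T-\tfrac{t^2}{2}\beta\beta^\T,
\end{equation*}
so that $A_t+A_t^\T+B_tB_t^\T=0$. For small $t$, define $T_t$ by
\begin{equation}\label{syl}
A_FT_t+T_tA_t^\T+LB_t^\T=0,
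\end{equation}
and set
\begin{equation*}
\K_t:=(A_t-B_tCT_t,\;B_t,\;FT_t),\qquad \ell_t:=L-T_tB_t .
\end{equation*}
This is a smooth curve in $\widetilde\calC_q$ through $\K_0=\K$, and its velocity $\mathbf V(\beta)$ at $t=0$ is linear in $\beta$. Define $\Phi_t$ and $\Theta_t$ from $(A_t,B_t)$ as before; then (\ref{TPhi}) holds along the curve. In this section, a dot denotes $d/dt$ at $t=0$.

\begin{lemma}\label{lem:exact}
Let $\Pi_t:=Y_{11}(\K_t)-P$. Then
\begin{equation*}
J_q(\K_t)-J_q(\K)=\tr\big(\Pi_t(\ell_t\ell_t^\T-\ell\ell^\T)\big)-\|fT_t\|_\Fr^2 .
\end{equation*}
Consequently,
\begin{multline}\label{hess}
\tfrac12\Hess J_q(\K)[\mathbf V(\beta),\mathbf V(\beta)]\\
=\tr(\dot\ell^\T\Pi\dot\ell)+2\tr(\dot\ell^\T\dot\Pi\ell)-\|f\dot T\|_\Fr^2 .
\end{multline}
\end{lemma}
\begin{proof}
By (\ref{psi}), $X(\Sigma,T_t)$ solves the Lyapunov equation of $\K_t$ with $W$ replaced by the symmetric matrix $W_t:=W+\ell\ell^\T-\ell_t\ell_t^\T$. Pairing that equation with $Y(\K_t)$ gives
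\begin{multline*}
\tr\big(Q_\cl(\K_t)X(\Sigma,T_t)\big)\\
=J_q(\K_t)+\tr\big(Y_{11}(\K_t)(W_t-W)\big).
\end{multline*}
The derivation of (\ref{square}) applies to $(W_t,T_t)$, so the left side also equals $J_q(\K)+\tr(P(W_t-W))-\|fT_t\|_\Fr^2$. This proves the first identity. Since $\K$ is stationary, the left side of (\ref{hess}) is the coefficient of $t^2$ in that identity. It is computed using $\Pi_0=\Pi$, $\Pi\ell=0$ and $fT=0$.
\end{proof}

The last term of (\ref{hess}) measures $G\dot\Theta$ on the imaginary axis. The other terms contain $\dot\ell$, which is controlled by the values of $\dot\Theta$ well inside the half-plane. To make this precise, let $h$ be stable and strictly proper. For $0<\rho\le1$, let $\|h\|_{[\rho]}$ be the root mean square of $\|(1+s)h\|_\Fr/\sqrt2$ over the circle $|z|=\rho$. Note that $\|h\|_{[1]}=\|h\|_2$. Let $e_1,\dots,e_p$ be the standard basis of $\bbR^p$.

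\begin{lemma}\label{lem:key}
Let $p\ge2$ and $\zeta\in\bbR^q$, and set $h:=\Phi^\T\zeta$ and $\tilde h:=B_\K^\T R_c\zeta$. If $\Hess J_q(\K)$ is nonnegative on each of the vectors $\mathbf V(\zeta e_j^\T)$, $1\le j\le p$, then
\begin{equation*}
\|G\otimes h\|_2=\|G\otimes\tilde h\|_2\lesssim p^{3/2}\big(\|h\|_{[r]}+\|\tilde h\|_{[r]}\big).
\end{equation*}
\end{lemma}
\begin{proof}
For $\beta=\zeta e_j^\T$, we have $\dot\Phi=R_c\beta\Theta$, so the variation of $\Theta$ is
\begin{equation}\label{dTheta}
\dot\Theta_j=-e_jh^\T-\tilde he_j^\T\Theta .
\end{equation}
On the imaginary axis, (\ref{p22}) gives $\Phi\Theta^*=-R_c^*B_\K$, and hence $h^\T\Theta^*=-\tilde h^*$. Thus $|h|=|\tilde h|$ and $\dot\Theta_j\Theta^*=e_j\tilde h^*-\tilde he_j^\T$ there. In particular, $\|\dot\Theta_j\|\le2|h|$ and
\begin{align}
\sum_j\|G\dot\Theta_j\|_\Fr^2
&=\|G\|_\Fr^2|\tilde h|^2+p|G\tilde h|^2\nonumber\\
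&\qquad-2\operatorname{Re}(\tilde h^\T G^*G\tilde h)\nonumber\\
&\ge(1-1/p)\|G\|_\Fr^2|h|^2,\label{avg}
\end{align}
because $|\tilde h^\T G^*G\tilde h|\le\|G\|_\Fr|\tilde h|\,|G\tilde h|$.

Put $N:=\|G\otimes h\|_2$ and $\eta:=\|h\|_{[r]}+\|\tilde h\|_{[r]}$. We fix $j$ and estimate the three derivatives in (\ref{hess}).

First, (\ref{syl}) gives $T_tB_t=\int_0^\infty e^{\tau A_F}LB_t^\T e^{\tau A_t^\T}B_t\,d\tau$. By Parseval's identity,
\begin{equation*}
\dot\ell=\frac1{2\pi}\int R_F(i\omega)L\,\dot\Theta_j(i\omega)^*d\omega .
\end{equation*}
This is a sum of products of the Taylor coefficients, in $z$, of $(1+s)R_FL/\sqrt2$ and $(1+s)\dot\Theta_j/\sqrt2$. The sum is unchanged when the first function is evaluated on $|z|=1/r$ and the second on $|z|=r$. Lemma \ref{lem:bounds} and (\ref{dTheta}) therefore give
\begin{equation}\label{est1}
\|\dot\ell\|_\Fr\lesssim\|\dot\Theta_j\|_{[r]}\le\eta .
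\end{equation}

Second, differentiating (\ref{TPhi}) and using $fT=0$ gives $f\dot T\Phi=-G\dot\Theta_j-fR_F\dot\ell\,\Theta$. Since $\|f\dot T\Phi\|_2=\|f\dot T\|_\Fr$,
\begin{equation}\label{est2}
\big|\,\|f\dot T\|_\Fr-\|G\dot\Theta_j\|_2\big|\lesssim\eta .
\end{equation}

Third, run the noise-free loop of $\K_t$ from $(x_0,0)$ with $|x_0|=1$. Completing the square with (\ref{rp}) gives
\begin{equation}\label{Pit}
x_0^\T\Pi_tx_0=\|u-Fx\|_2^2-\|fx\|_2^2 .
\end{equation}
In the Laplace domain, $\xi=\Phi_tC(x-T_t\xi)$. Together with (\ref{TPhi}), this gives $x-T_t\xi=E_tx_0$, where
\begin{equation*}
E_t:=(sI-A_L-\ell_t\Theta_tC)^{-1}.
\end{equation*}
The two signals in (\ref{Pit}) are thus $-FE_tx_0$ and $(f+fT_t\Phi_tC)E_tx_0$. We have
\begin{gather*}
E_0\ell=R_L\ell(I-\Theta\Gamma)^{-1},\qquad E_0=R_L+E_0\ell\,\Theta CR_L,\\
\dot E=E_0(\dot\ell\,\Theta+\ell\dot\Theta_j)CE_0 .
\end{gather*}
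By (\ref{echo}) and (\ref{compare}), on the imaginary axis we have $\|E_0\|\lesssim(1+|\omega|)^{-1}$ and $\|FE_0\ell\|+\|fE_0\ell\|\lesssim\|G\|_\Fr$. Hence both signals have norm $\lesssim1$ at $t=0$. By (\ref{est1}) and (\ref{est2}), their derivatives have norm $\lesssim N+\eta$. As $\dot\Pi$ is symmetric, $\|\dot\Pi\|\lesssim N+\eta$.

Nonnegativity of (\ref{hess}) now implies $\|G\dot\Theta_j\|_2^2\lesssim\sqrt p\,\eta(N+\eta)$. Summing over $j$ and using (\ref{avg}) gives $N^2\lesssim p^{3/2}\eta(N+\eta)$. Therefore $N\lesssim p^{3/2}\eta$.
\end{proof}

\section{Suboptimality Analysis}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $a\ge1$ with the following property. Consider the plant (\ref{plant}) under A\ref{ass}, and set $\epsilon(\tau):=\mu^2\kappa^a\exp(-\tau/\kappa^a)$. Let $q\ge1$ and let $\K\in\widetilde\calC_q$ satisfy $\Delta(\K)\le\kappa$.
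\begin{itemize}
\item[(a)] If $\K$ is a local minimum of $J_q$, then $\Delta(\K)\le\epsilon(q/\mu)$.
\item[(b)] If $\K$ is minimal and stationary with index $\iota$, then $\Delta(\K)\le\epsilon(q/\mu-\iota)$.
\item[(c)] If $\K$ is minimal and stationary and $\mu=1$, then $\Delta(\K)\le\epsilon(q)$.
\end{itemize}
\end{theorem}

The idea is to use the $q$ degrees of freedom in $\zeta$ to make $h$ and $\tilde h$ vanish to high order at $z=0$. Lemma \ref{lem:key} then forces $G$ to be small somewhere on every circle of an annulus. The next lemma spreads this smallness over the disk. It is a weak form of the Beurling projection theorem \cite{gm}, and we include a proof to keep track of the exponent.

\begin{lemma}\label{lem:spread}
Let $r\in[1/2,1)$ and $\delta>0$. Let $\varphi$ be analytic with $|\varphi|\le1$ on $|z|<1/r$. If $\min_{|z|=\rho}|\varphi|\le\delta$ for all $\rho\in[r,1]$, then $|\varphi|\le\delta^\theta$ on $|z|\le1$, where $\theta:=(1-r)^3/104$.
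\end{lemma}
\begin{proof}
Assume $\varphi\not\equiv0$ and put $d:=1-r$. Rescale the domain to the unit disk. The hypothesis then concerns $\rho\in[r^2,r]$, an interval of length at least $d/2$, and the conclusion concerns $|z|\le r$.

Factoring out the zeros $z_i$ of $\varphi$ gives $-\log|\varphi|=\psi+\sum_ig_i$, where $\psi\ge0$ is harmonic and
\begin{equation*}
g_i(z)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|z_i|^2)}{|z-z_i|^2}\Big).
\end{equation*}
Let $d_i:=1-|z_i|$ and $M:=\psi(0)+\sum_id_i$. For $|z|\le r$, Harnack's inequality gives $d\psi(0)/2\le\psi(z)\le2\psi(0)/d$. Also,
\begin{equation*}
g_i(z)\ge\frac{(1-|z|^2)(1-|z_i|^2)}{2|1-\overline{z_i}z|^2}\ge\frac{d\,d_i}{8}.
\end{equation*}
Hence $-\log|\varphi|\ge dM/8$ on $|z|\le r$.

On $|z|=\rho$, we have $g_i\le\frac12\log(1+2d_i/(\rho-|z_i|)^2)$. If $d_i\le d/2$, this bound is at most $4d_i/d^2$. Otherwise, its integral over $\rho\in\bbR$ is $\pi\sqrt{2d_i}\le2\pi d_i/\sqrt d$, so its mean over $[r^2,r]$ is at most $13d_i/d^2$. Averaging the hypothesis over $\rho$ gives $\log(1/\delta)\le13M/d^2$, and the claim follows.
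\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
By duality, we may assume $\mu=p$.

For (c), note that $\Theta=\det(sI+A_c^\T)/\det(sI-A_c)$ has $q$ zeros in $|z|<1$. By (\ref{GTheta}), $fR_FL$ vanishes at these zeros, with multiplicity. By Lemma \ref{lem:bounds}, it has norm $\lesssim1$ on $|z|\le1/r$. Dividing by the Blaschke factors of that disk gives
\begin{equation*}
\|G\|=\|fR_FL\|\lesssim\Big(\frac{2r}{1+r^2}\Big)^q\quad\text{on }|z|=1 .
\end{equation*}
Lemma \ref{lem:gap} now proves (c), and hence (b) for $p=1$.

For (b) with $p\ge2$, we may assume $q/p>\iota$, since otherwise $\Delta\le\kappa$ suffices. Let $k\ge0$ be the largest integer with $2pk+p\iota<q$. Thus $k\ge(q/p-\iota)/2-1$. The Hessian is positive semidefinite on a subspace of codimension $\iota$. We require that all $\mathbf V(\zeta e_j^\T)$ lie in this subspace, and that $h$ and $\tilde h$ vanish to order $k$ at $z=0$. These are at most $p\iota+2pk<q$ real linear conditions, so they have a solution $\zeta\ne0$. Moreover, $\|h\|_2=|\zeta|>0$.

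If a function vanishes to order $k$ at $z=0$, then $\rho^{-k}\|\cdot\|_{[\rho]}$ is nondecreasing in $\rho$. For $\rho\in[r,1]$, Lemma \ref{lem:key} therefore gives
\begin{align*}
&\min_{|z|=\rho}\|G\|\cdot\big(\|h\|_{[\rho]}+\|\tilde h\|_{[\rho]}\big)\\
&\qquad\le\rho^k\big(\|G\otimes h\|_2+\|G\otimes\tilde h\|_2\big)\\
&\qquad\lesssim p^{3/2}\rho^k\big(\|h\|_{[r]}+\|\tilde h\|_{[r]}\big)\\
&\qquad\le p^{3/2}r^k\big(\|h\|_{[\rho]}+\|\tilde h\|_{[\rho]}\big).
\end{align*}
Hence $\min_{|z|=\rho}\|G\|\lesssim p^{3/2}r^k$ for all such $\rho$.

By Lemma \ref{lem:bounds}, $\|G\|\le\kappa^c$ on $|z|\le1/r$ for an absolute $c$. Apply Lemma \ref{lem:spread} to $\kappa^{-c}v_1^*Gv_2$ for arbitrary unit vectors $v_1$ and $v_2$. This gives $\sup_\omega\|G(i\omega)\|\lesssim p\,r^{\theta k}$, and Lemma \ref{lem:gap} gives $\Delta\lesssim p^2r^{\theta k/2}$. As $\theta\log(1/r)\gtrsim1$, part (b) follows.

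For (a), a minimal local minimum has index zero and is covered by (b). Under the standing assumptions of \S\ref{sec:prelim}, a non-minimal local minimum of $J_q$ has cost $J^*$, for every $q$ \cite[Thm.~3.1]{zt}.
\end{proof}

\subsection{Sublevel sets}

The cost is not coercive. A component of a sublevel set could therefore conceivably have its infimum at infinity or on the stability boundary, where Theorem \ref{thm:main} says nothing. We now exclude this.

\begin{theorem}\label{thm:valley}
For every $q\ge1$ and $\gamma\in\bbR$, the cost attains its infimum on each connected component of $\{\K\in\widetilde\calC_q:J_q(\K)<\gamma\}$. In particular, if A\ref{ass} holds and $\gamma\le J^*+\kappa$, then each component contains a local minimum with $\Delta\le\epsilon(q/\mu)$.
\end{theorem}
\begin{proof}
We eliminate $A_\K$ and $B_\K$, as in \cite{ga}. Let $\calZ$ be the set of triples $Z=(\Sigma,T,C_\K)$ with $\Sigma\succeq0$, $\Ric(\Sigma)\preceq0$ and $\Psi_{11}\preceq0$. Call $Z$ \emph{strict} if the last two inequalities are strict, and put
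\begin{equation*}
j(Z):=\tr\big(Q(\Sigma+TT^\T)\big)+\|C_\K\|_\Fr^2 .
\end{equation*}
On $\calZ$, the kernel of $\Sigma$ is $A^\T$-invariant and lies in $\ker W$, so $\Sigma\succ0$.

The sets $\{Z\in\calZ:j\le\gamma'\}$ are compact. Otherwise, normalizing an unbounded sequence $\Sigma+TT^\T$ would produce $M\succeq0$, $M\ne0$, with $QM=0$ and $\sym(AM)\preceq0$. The kernel of $M$ would be $A^\T$-invariant and contain the range of $Q$, contrary to observability.

A controller with output matrix $C_\K$ is \emph{adapted} to $Z$ if $\Psi\preceq0$, and \emph{strictly adapted} if $\Psi\prec0$. In the latter case it is stabilizing. Every adapted stabilizing controller has cost at most $j(Z)$.

\emph{Step 1: assigning components.} By a Schur complement, $\Psi\prec0$ reads $M_0+\sym(M_1^\T[A_c\;\,B_\K]M_2)\prec0$, where $M_1=[0\;\,I\;\,0]$,
\begin{gather*}
M_0=\mat{\Psi_{11}&AT+BC_\K&0\\(AT+BC_\K)^\T&0&0\\0&0&-I},\\
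M_2=\mat{T^\T&I&0\\L^\T&0&I}.
\end{gather*}
By the elimination lemma \cite{ga}, this is solvable if and only if $M_0$ is negative definite on $\ker M_1$ and on $\ker M_2$. These conditions say that $Z$ is strict. Hence a strict $Z$ with $j(Z)<\gamma$ has a nonempty convex set of strictly adapted controllers. They lie in a single component $\pi(Z)$ of $\{J_q<\gamma\}$, and $\pi$ is locally constant.

To extend $\pi$, fix $\Sigma_-:=\bar\Sigma-\delta\,\bbL(\bar A_L,I)$ with $\delta>0$ so small that $\Ric(\Sigma_-)\succ0$. For $Z\in\calZ$ and small $t>0$, the triple
\begin{equation*}
Z_t:=\big(\Sigma+t(\Sigma-\Sigma_-),\sqrt{1+t}\,T,\sqrt{1+t}\,C_\K\big)
\end{equation*}
is strict. Indeed, $\Ric$ is concave, and $\Psi_{11}$ becomes $(1+t)\Psi_{11}-t(\sym(A\Sigma_-)+W)$. Setting $\pi(Z):=\pi(Z_t)$ for small $t$ gives a locally constant map on $\{Z\in\calZ:j<\gamma\}$.

Fix a component $\mathcal U$ and $\K\in\mathcal U$. For small $t>0$, the matrix $X':=\bbL(A_\cl,W_\cl+tI)$ yields a strictly adapted pair after the coordinate change $(X'_{22})^{-1/2}$. This change is connected to the identity, so the pair belongs to $\mathcal U$. Letting $t\to0$ and using compactness, we find a minimizer $Z$ of $j$ on $\pi^{-1}(\mathcal U)$ with $j(Z)\le\inf_{\mathcal U}J_q$.

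\emph{Step 2: realizing $Z$.} Restrict $T$ and $C_\K$ to $(\ker T)^\perp$. This leaves $\Psi_{11}$ unchanged and makes $T$ injective. For the restricted triple, choose controllers strictly adapted to $Z_t$ and let $t\to0$. By (\ref{pric}), $TB_\K$ stays bounded. The Cauchy-Schwarz inequality for $-\Psi$ then bounds
\begin{equation*}
\mat{I&0}\Psi\mat{I&-T}^\T=\Psi_{11}-\Psi_{12}T^\T,
\end{equation*}
and hence $TA_cT^\T$. A subsequence thus converges to an adapted controller. Let $\K'$ be its controllable part, possibly of order zero.

In a suitable orthonormal basis of $\bbR^q$, write $T=[T'\;T'']$ and $C_\K=[C'\;C'']$, where the first blocks correspond to $\K'$. For the limit controller, restrict the inequality $X(\Sigma,T)^{-1}\Psi X(\Sigma,T)^{-1}\preceq0$ to the invariant subspace formed by the states of the plant and of $\K'$. This shows that $\K'$ is adapted to $(\Sigma,T',C')$. Its closed loop is controllable from $(w,v)$, so $\K'$ is stabilizing.

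Now multiply $T''$ and $C''$ by $\tau$, and decrease $\tau$ from $1$ to $0$. The matrix $\Psi_{11}$ is affine in $\tau^2$ and negative semidefinite at both ends, and $j$ does not increase. We arrive at $Z'\in\pi^{-1}(\mathcal U)$ with $j(Z')\le j(Z)$.

Let $\hat\K$ be $\K'$ padded to order $q$ with decoupled states $\dot\xi=-\xi$. It is stabilizing and adapted to $Z'$, so $J_q(\hat\K)\le\inf_{\mathcal U}J_q$. Add $t\,\bbL(A_\cl,I)$ to the matrix $X(\Sigma,T)$ of $Z'$ and normalize as in Step 1. This gives strictly adapted pairs that converge to $(\hat\K,Z')$ as $t\to0$. Hence $\hat\K\in\mathcal U$, and it is the required minimizer. As $\mathcal U$ is open, Theorem \ref{thm:main}(a) gives the last assertion.
\end{proof}

\subsection{Consequence and limitations for Riemannian descent}

\begin{corollary}\label{cor:flow}
Under A\ref{ass}, consider the negative gradient flow of $J_q$ on $\calC_q^{\min}$ for the KM metric, or for any other real-analytic metric. For almost every initial orbit with $\Delta\le\kappa$, the trajectory either eventually leaves every compact set or converges to an orbit with $\Delta\le\epsilon(q/\mu)$. If $\mu=1$, this holds for every such initial orbit.
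\end{corollary}
\begin{proof}
An analytic gradient trajectory with an accumulation point converges to a stationary point \cite{loj}. By the center-stable manifold theorem, the initial points whose limit has positive index form a null set \cite{lee}. Now apply Theorem \ref{thm:main}(b) and (c).
\end{proof}

These results concern the landscape and do not bound iteration counts. In particular, Corollary \ref{cor:flow} does not exclude trajectories that approach a non-minimal controller. We make no claim about local minima with $\Delta>\kappa$, although $\kappa$ may be enlarged to cover the initial cost of any descent method. We have not optimized $a$, so the estimates are informative mainly when $n$ is large compared with $\mu$ and $\kappa$.

\section{Examples and Sharpness}\label{sec:ex}

We close with a family of plants of unbounded order and fixed conditioning. For $k\ge1$ and $1\le i\le k$, let $\sigma_i:=\frac15+\frac{i}{20k}$ and $\lambda_i:=\sigma_i^{-1}-1\in[3,4]$. Let $\Lambda:=\diag(\lambda_i)$ and $b:=k^{-1/2}(1,\dots,1)^\T$. The plant $\mathcal P_k$ is given by
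\begin{equation*}
A=2bb^\T-\Lambda,\quad B=C^\T=b,\quad Q=W=2\Lambda-3bb^\T .
\end{equation*}
It satisfies the standing assumptions, with $\bar P=\bar\Sigma=I$ and $\bar A_F=\bar A_L=bb^\T-\Lambda\preceq-2I$. Hence every direct sum of such plants satisfies A\ref{ass} with $\kappa=4$. The optimal controller of $\mathcal P_k$ is minimal, with transfer function $-M(s)$, where $M(s):=b^\T(sI+\Lambda)^{-1}b$.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $a'$ such that the following hold for every $q\ge1$, with $\kappa=4$.
\begin{itemize}
\item[(a)] For every $\mu\ge1$, some plant with $m=p=\mu$ has $\Delta(\K)\ge e^{-a'(1+q/\mu)}$ for all $\K\in\widetilde\calC_q$.
\item[(b)] Some plant with $m=p=2$ has a minimal stationary controller of order $q$ with $\Delta=1/2$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), take $\mu$ copies of $\mathcal P_k$ with $k=\lfloor q/\mu\rfloor+1$, and assume $\Delta\le1$. Let $\Omega$ be the closed-loop map from the innovation to $u-\bar F\hat x$. By (\ref{sep}), $\|\Omega\|_2^2=\Delta$, so $\|\Omega(s)\|\le\sqrt\Delta$ for $\operatorname{Re}s\ge1/2$. The transfer function of the controller satisfies
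\begin{equation*}
\K(s)+MI=(1-M)^2(I+M\Omega)^{-1}\Omega .
\end{equation*}
As $|M|\le1/3$ in the right half-plane, this has norm at most $3\sqrt\Delta$ on $|s-1|\le1/2$.

Expand in powers of $1-s$ and form the $k\times k$ block Hankel matrices of the coefficients. That of $\K(s)+MI$ has norm at most $3k4^k\sqrt\Delta$. That of $\K(s)$ has rank at most $q<k\mu$. The Hankel matrix of $M$ represents the quadratic form $k^{-1}\sum_i\sigma_i\,g(\sigma_i)^2$ on polynomials $g$ of degree less than $k$. By Lagrange interpolation at the equally spaced nodes $\sigma_i$, its least eigenvalue is at least $c^{-k}$ for an absolute $c$. Therefore $3k4^k\sqrt\Delta\ge c^{-k}$.

For (b), take $\mathcal P_q\oplus\mathcal P_1$. Apply the optimal controller of $\mathcal P_q$ to the first channel and leave the second channel open. By optimality, the derivatives of $J_q$ vanish with respect to $A_\K$ and the first-channel entries of $B_\K$ and $C_\K$. The remaining derivatives vanish because the cost is unchanged when all second-channel entries change sign. The plant $\mathcal P_1$ has open-loop cost $9/2$ and optimal cost $4$, so $\Delta=1/2$.
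\end{proof}

By (a), even the best controller of order $q$ cannot improve on the exponent $q/\mu$ by more than a constant factor. By (b), Theorem \ref{thm:main}(c) does not extend to $\mu=2$. Theorem \ref{thm:main}(b) shows that the stationary points in (b) have index at least $q/2-O(1)$.

\section{Conclusion and Future Directions}

We have shown that the local minima of fixed-order LQG control, within a bounded range of cost, are exponentially close in cost to the unrestricted optimum, at a rate independent of the plant order. Every component of a sublevel set in that range contains such a minimum. The proof combines the optimal projection equations with an exact formula for the cost along lossless deformations.

Three questions remain open: the optimal dependence on $\kappa$, a version for approximately stationary points that would yield iteration bounds, and an extension to plants with unbounded generators.

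\end{document}
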